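# The Waste of Pessimism Beyond Laminar Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A group that serves itself may need to order more food than a group whose plates are filled by a planner. Aziz, Mattei, Narang and Roy call the ratio of the two minimum order sizes the *waste of pessimism*. They bound it by $(n+4)/4$ for $n$ agents with laminar acceptability sets, and conjecture the same bound for all instances. We prove the conjecture and find the exact worst case for every $n\ge4$.

We then extend the bound to menus that may leave up to $h$ agents hungry. For $h=o(\sqrt n)$, the worst ratio over all instances is asymptotic to $n/(4(h+1))$, and laminar instances attain it. The range is sharp. For $h=n^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/(1-\alpha)$ not an integer, the laminar constant is $\frac12(1-\frac1L)$, where $L=\lceil 1/(1-\alpha)\rceil$. When $h=n^{1-o(1)}$ and $h=o(n)$, laminar instances are no longer the worst: their constant is $1/2$, while the constant for general instances is $1$.

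## 1 Introduction

Anyone who orders for a group has to allow for how the food will be shared. If plates are prepared in advance, the vegan dish can be kept for the vegan guest. At a buffet, it may be gone before that guest reaches the table. Guarding against this means ordering food that nobody will eat.

Aziz, Mattei, Narang and Roy [1] formalize this as the Menu Selection problem. A menu is *optimistically valid* if some allocation feeds everyone. It is *pessimistically valid* if everyone is fed whatever the order of arrival and whichever acceptable dishes people choose.

**Example 1.1 (Motivating Example).** Four agents choose among curry, pizza, fish and lamb, each of which serves two. Agent 1 eats only curry, and agent 2 only pizza. Agent 3 eats everything but lamb, and agent 4 everything but fish. A planner needs one curry and one pizza. Under self-service, agents 3 and 4 can finish either dish, so two of each are needed. If the host can tolerate one hungry agent, the smaller order again suffices.

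The main result of [1], Theorem 6.1, is that pessimism costs a factor of at most $(n+4)/4$ when the acceptability sets are *laminar*, that is, pairwise nested or disjoint. The bound is attained when $4$ divides $n$. Its proof uses the containment tree of the sets, which already fails to exist in Example 1.1. Section 7 of [1] conjectures that laminar instances are nevertheless the worst ones.

### Our Contributions

**Waste of Pessimism.** We prove the conjecture for arbitrary acceptability sets and serving sizes, and determine the exact worst case for each $n\ge4$ (Theorem 4.1). The proof is short, and it converts any optimistically valid menu into a pessimistically valid one in polynomial time.

**Tolerating Hungry Agents.** The conjecture is the case $h=0$ of a more general bound. Suppose that up to $h$ agents may go hungry under self-service, and write $k=h+1$. For every instance, the ratio is then at most
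$$1+\frac{(n+k^2-1)^2}{4kn}.$$
This is asymptotically tight for $k=o(\sqrt n)$, already on laminar instances (Theorem 5.1).

**Limits of Laminarity.** Beyond $\sqrt n$, the laminar constant rises in steps $\frac14,\frac13,\frac38,\dots$ towards $\frac12$ (Theorem 5.2). For $k=n^{1-o(1)}$ with $k=o(n)$, general instances are twice as wasteful as laminar ones. In that range, simply repeating an optimistic order is asymptotically optimal in the worst case (Theorem 5.3).

Table 1 collects these results. We do not determine the constant for general instances in its third row. Earlier work is discussed in Appendix A, and the two longer proofs are in Appendix B.

| Range of $k=h+1$ | Laminar instances | All instances | Theorem |
|---|---|---|---|
| $k=1$, $n\ge4$ | $\frac{n+4}{4}-\frac{\varepsilon_n}{n}$ | $\frac{n+4}{4}-\frac{\varepsilon_n}{n}$ | 4.1 |
| $k=o(\sqrt n)$ | $\sim\frac{n}{4k}$ | $\sim\frac{n}{4k}$ | 5.1 |
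| $n^{1-\frac1{L-1}}\ll k\ll n^{1-\frac1L}$, fixed $L\ge3$ | $\sim\left(1-\frac1L\right)\frac{n}{2k}$ | $\le\frac nk$ | 5.1, 5.2 |
| $k=n^{1-o(1)}$, $k=o(n)$ | $\sim\frac{n}{2k}$ | $\sim\frac nk$ | 5.2, 5.3 |

*Table 1: Worst-case waste of pessimism with at most $h$ hungry agents. The term $\varepsilon_n\in\{0,\frac14,1\}$ is given in Theorem 4.1, and $f\ll g$ means $f=o(g)$.*

## 2 Model

We use the model of [1]. An instance $I$ has a set $N$ of $n$ agents and a set $O$ of options. Option $o$ has a positive integer serving size $s_o$, and agent $i$ has a nonempty acceptability set $A_i\subseteq O$. For $H\subseteq N$, let $A(H)=\bigcup_{i\in H}A_i$. For $S\subseteq O$, let $N(S)$ be the set of agents who accept some option of $S$. An agent who accepts every option is an *omnivore*.

A menu $M$ orders $q_o\in\mathbb Z_{\ge0}$ copies of each option $o$, which gives $c_o=q_os_o$ servings. Its size is $\sum_o c_o$. For any vector indexed by options, we write $c(S)=\sum_{o\in S}c_o$.

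### Consumption Models

A *matching* assigns each agent at most one acceptable option, with at most $c_o$ agents assigned to $o$. A *fractional matching* lets each agent split at most one unit among acceptable options, subject to the same capacities.

An option is *exhausted* if all its servings are used, and an unassigned agent is *hungry*. A matching is *maximal* if every option acceptable to a hungry agent is exhausted. Maximal matchings are the possible outcomes of self-service.

**Definition 2.1 (Valid Menus).** A menu is *optimistically valid* if some matching leaves nobody hungry. For an integer $0\le h<n$, it is *$h$-valid* if every maximal matching leaves at most $h$ agents hungry.

The $0$-valid menus are the pessimistically valid menus of [1]. Let $\mathrm{opt}(I)$ be the minimum size of an optimistically valid menu. Then $\mathrm{opt}(I)\ge n$, with equality if all serving sizes are $1$.

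**Definition 2.2 (Waste of Pessimism).** $WoP_h(I)$ is the minimum size of an $h$-valid menu divided by $\mathrm{opt}(I)$. Its supremum over all instances with $n$ agents is $W(n,h)$. Its supremum over laminar instances with $n$ agents is $W^{\mathrm{lam}}(n,h)$.

The ratio studied in [1] is $WoP_0$. **Throughout the paper, $k=h+1$.** Asymptotic statements refer to $n\to\infty$.

## 3 Characterization of Valid Menus

Call $H\subseteq N$ *starvable* if some fractional matching uses no agent of $H$ and exhausts every option of $A(H)$. The next lemma adapts [1, Theorem 3.2] from one agent to several.

**Lemma 3.1.** *A menu is $h$-valid if and only if no set of at least $k$ agents is starvable. In particular, it is $h$-valid if every set $H$ of exactly $k$ agents admits a set $S\subseteq A(H)$ with*
$$c(S)>|N(S)\setminus H|. \tag{1}$$

*Proof.* The hungry agents of a maximal matching form a starvable set. Conversely, if $H$ is starvable, then by integrality of flows some matching avoids $H$ and exhausts $A(H)$. Any maximal matching extending it leaves all of $H$ hungry.

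For the last claim, subsets of starvable sets are starvable, and (1) says that the agents outside $H$ cannot exhaust $S$. ∎

## 4 Waste of Pessimism

**Theorem 4.1.**

1. *If $I$ is any instance, and $t$ is its number of distinct inclusion-minimal acceptability sets, then*
$$WoP_0(I)\le 1+\max_{1\le p\le t}\frac{p(n-p)}n\le\frac{n+4}4 .$$
2. *For every $n\ge4$,*
$$W(n,0)=W^{\mathrm{lam}}(n,0)=\frac{n+4}{4}-\frac{\varepsilon_n}{n},\qquad 
\varepsilon_n=\begin{cases}0&n\equiv0\pmod 4,\\ 1/4& n\text{ odd},\\ 1&n\equiv 2\pmod 4.\end{cases}$$

*Proof.* **General bound.** Let $M^*$ be optimistically valid. Among the options it orders, choose an inclusion-minimal set $T$ that meets every $A_i$. Put $p=|T|$ and $u=n-p$.

By minimality, each $o\in T$ has an agent $i_o$ with $A_{i_o}\cap T=\{o\}$. A minimal acceptability set inside $A_{i_o}$ also meets $T$ exactly in $\{o\}$, so $p\le t$. The $p-1$ agents $i_{o'}$ with $o'\ne o$ reject $o$, so at most $u+1$ agents accept $o$.

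Order $\lceil (u+1)/s_o\rceil=1+\lfloor u/s_o\rfloor$ copies of each $o\in T$. For every agent $i$, condition (1) holds with $H=\{i\}$ and $S=\{o\}$ for any $o\in A_i\cap T$. The menu is therefore $0$-valid, and its size is
$$\sum_{o\in T}s_o+\sum_{o\in T}s_o\lfloor u/s_o\rfloor\ \le\ \mathrm{size}(M^*)+pu. \tag{2}$$
Taking $M^*$ of size $\mathrm{opt}(I)\ge n$ proves part 1.

**Exact upper bound.** We have $pu\le n^2/4-\varepsilon_n$ unless $n\equiv2\pmod4$ and $p=u=n/2$. Consider that remaining case.

If $\mathrm{opt}(I)=n$, equality in (2) would require $\sum_{o\in T}s_o=n$, with every $s_o$ dividing the odd number $u$. An odd number of odd terms cannot sum to the even number $n$. So the menu has size at most $n+pu-1$.

If $\mathrm{opt}(I)\ge n+1$, the ratio is at most $1+pu/(n+1)$. This is at most $1+(pu-1)/n$, because $pu\ge n+1$ for $n\ge6$.

**Tight example.** Choose an even $u\ge2$ with $p=n-u\ge2$ and $pu=n^2/4-\varepsilon_n$. In the three cases, take $u$ to be $n/2$, the even one of $(n\pm1)/2$, and $n/2-1$, respectively.

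As in [1], use a *star instance*: there are $p$ options, one agent for each option who accepts only that option, and $u$ omnivores. Give the options serving sizes $u,2,1,\dots,1$. These sum to $n$, and one copy of each option is optimistically valid.

A $0$-valid menu needs more than $u$ servings of each option. Each $s_o$ divides $u$, so it needs at least $u+s_o$. Its size is thus at least $pu+n$. ∎

With $t=1$, part 1 also extends the bound of $2$ for chained instances in [1] to every instance that has a least acceptability set.

## 5 Waste of Pessimism with Hungry Agents

### 5.1 Few Hungry Agents

We replace the minimal set $T$ by a minimal integer vector that satisfies Hall's condition on small sets of agents.

**Theorem 5.1.** *For all $1\le k\le n$,*
$$W(n,h)\le\min\left\{1+\frac{(n+k^2-1)^2}{4kn},\ \left\lfloor\frac nk\right\rfloor\right\}.$$
*If $k\le n/2$, then $W^{\mathrm{lam}}(n,h)\ge n/(4k)$. Hence both $W$ and $W^{\mathrm{lam}}$ are $(1+o(1))\,n/(4k)$ when $k=o(\sqrt n)$.*

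*Proof.* Let $M^*$ be an optimistically valid menu of size $\mathrm{opt}(I)$.

**A minimal vector.** Consider vectors $a\in\mathbb Z_{\ge0}^O$, supported on the options that $M^*$ orders, such that
$$\sigma(H):=a(A(H))-|H|\ge0\qquad\text{whenever }|H|\le k.$$
The serving vector of $M^*$ is one of them. Choose $a$ to minimize $p=a(O)$, and let $T$ be its support.

Call $H$ *tight* if $|H|\le k$ and $\sigma(H)=0$. By minimality, every $o\in T$ lies in $A(H)$ for some tight $H$. Hence $a_o\le k$ and $|T|\ge p/k$.

Let $Z$ be the union of the tight sets. The function $\sigma$ is submodular. So for any $Z'\subseteq N$ and any tight $H$,
$$\sigma(Z'\cup H)\le\sigma(Z')+\sigma(H)-\sigma(Z'\cap H)\le\sigma(Z'),$$
where the last step uses $|Z'\cap H|\le k$. Adding tight sets one at a time gives $\sigma(Z)\le0$. Since $T\subseteq A(Z)$, this means $|Z|\ge p$.

Choose $P\subseteq Z$ with $|P|=p$, and put $u=n-p$. Each $i\in P$ belongs to a tight set, so $|A_i\cap T|\le a(A_i)\le k$.

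**The menu.** For each $o\in T$, order the fewest copies that give at least
$$a_o\lfloor u/k\rfloor+|N(\{o\})\cap P|$$
servings. Let $|H|=k$ and $S=A(H)\cap T$. Then $a(S)\ge k$. Also $H\subseteq N(S)$, because every $A_i$ meets $T$. Therefore
$$c(S)\ge (u-k+1)+|N(S)\cap P|\ge|N(S)|-k+1>|N(S)\setminus H|,$$
and the menu is $h$-valid by Lemma 3.1. Its size is at most
$$\frac{pu}k+pk+\sum_{o\in T}(s_o-1)\le \mathrm{opt}(I)+\frac{p(n-p+k^2-1)}k\le \mathrm{opt}(I)+\frac{(n+k^2-1)^2}{4k}.$$
Dividing by $\mathrm{opt}(I)\ge n$ gives the first bound.

**Repetition.** Order $M^*$ exactly $\lfloor n/k\rfloor$ times. Every $H$ of size $k$ then has $c(A(H))\ge k\lfloor n/k\rfloor>n-k$, so (1) holds. This gives the second bound.

**Lower bound.** Take the star instance with unit serving sizes, $p=\lceil n/2\rceil$ and $u=\lfloor n/2\rfloor$. In an $h$-valid menu, any $k$ options have more than $u$ servings in total, since otherwise the omnivores could exhaust them. By averaging, the size is at least $p(u+1)/k\ge n^2/(4k)$. ∎

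### 5.2 Laminar Acceptability Relations

For an integer $L\ge2$, let $\kappa_L=\frac12\left(1-\frac1L\right)$.

**Theorem 5.2.**

1. *For all $n$, $h$ and $L\ge2$, we have $W^{\mathrm{lam}}(n,h)\le\kappa_L\,n/k+n^{1/L}+1$.*
2. *Fix $L\ge2$. If $n/k\to\infty$ and $n/k=o(n^{1/(L-1)})$, then $W^{\mathrm{lam}}(n,h)\ge(\kappa_L-o(1))\,n/k$, even with unit serving sizes.*

*Proof Overview.* For the upper bound, a small reserve covers what each agent might eat from acceptability sets of scale comparable to its own. The remaining threats act across a scale gap of more than $n^{1/L}$, so they form a graph with no clique on $L+1$ vertices. We distribute the rest of the food by a convex program and bound the number of hungry agents by the Motzkin–Straus inequality. The lower bound uses a tree with $L$ levels of nearly equal population. The full proof is in Appendix B. ∎

The theorem has three consequences.

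- The two parts match whenever $n^{1/L}\ll n/k\ll n^{1/(L-1)}$. If $k=n^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/(1-\alpha)$ not an integer, this holds for $L=\lceil1/(1-\alpha)\rceil$.
- With $L=3$, the constant is at least $1/3$ whenever $\sqrt n\ll k\ll n$. The range in Theorem 5.1 is sharp in this sense.
- Letting $L\to\infty$ in part 1 gives $W^{\mathrm{lam}}(n,h)\le n/(2k)+2$. By part 2, this is asymptotically tight when $k=n^{1-o(1)}$ and $k=o(n)$.

### 5.3 General Acceptability Relations

**Theorem 5.3.** *If $h\le n/2$ and $k=n^{1-o(1)}$, then*
$$(1-o(1))\left(\frac nk-1\right)\le W(n,h)\le\left\lfloor\frac nk\right\rfloor .$$
*The lower bound holds with unit serving sizes. In particular, for each fixed integer $r\ge1$,*
$$\lim_{n\to\infty}W\left(n,\left\lfloor \tfrac n{r+1}\right\rfloor\right)=r.$$

*Proof Overview.* The options are the points of a grid, and agents accept subcubes of different dimensions. Given a menu, we divide its food among the agents as evenly as possible. We then select random slices of the grid, which starve an agent with a larger share less often. Agents whose subcubes cross these slices eat nearly all the food in them, and a small group of omnivores eats the rest. The full proof is in Appendix B. ∎

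## 6 Conclusions and Discussion

When everyone must be fed, laminar instances are exactly the worst case, as conjectured in [1]. They remain asymptotically worst when $o(\sqrt n)$ agents may go hungry. They fall short by a factor of two when $h=n^{1-o(1)}$ and $h=o(n)$.

Two questions remain open. The first is the leading constant for general instances when $h\approx n^\alpha$ with $1/2<\alpha<1$. The second is the laminar constant at the transitions $h=\Theta(n^{1-1/L})$.

## A Related Work

The model, the waste of pessimism and the conjecture are due to Aziz et al. [1]. So are the star instances and the estimate (2) for stars. The additional step in Theorem 4.1 is to obtain (2) in every instance, by taking a minimal cover inside an optimistic menu. That each member of a minimal cover has a private element is standard in domination theory; see, for example, [3].

**Relations to Matching and Capacity Planning.** Graphs whose maximal matchings all have the same size are called equimatchable. Lesk, Plummer and Pulleyblank [10] characterize the bipartite ones by a Hall-type condition close to the case $k=1$ of (1); see also [6].

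Caragiannis et al. [4] analyze serial dictatorship when all capacities are multiplied by a common factor. The repetition bound in Theorem 5.1 is a standard argument of this resource-augmentation type. Theorem 5.3 shows that, in its range, choosing capacities freely does asymptotically no better in the worst case, up to an additive $1$. Capacity planning has also been studied for stable matchings [2, 5].

**Techniques.** The proof of Theorem 5.2 uses a program of Eisenberg–Gale type [7] and the inequality of Motzkin and Straus [12]. The even division of food in Theorem 5.3 is the lexicographically optimal flow of Megiddo [11] and Fujishige [8]. Grids with distinguished directions have been used for other matching lower bounds, for instance by Kapralov [9].

## B Omitted Material from Section 5

### Upper Bound for Laminar Acceptability Relations

We use the following form of the Motzkin–Straus theorem [12]. *If a simple graph has no clique on $L+1$ vertices, and its vertices have weights $\beta_v\ge0$, then the sum of $\beta_v\beta_{v'}$ over its edges $vv'$ is at most $\kappa_L(\sum_v\beta_v)^2$.*

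Fix a laminar instance, and let $\mathcal A$ be its family of distinct acceptability sets. Let $T$ be the set of options ordered by a minimum optimistically valid menu. Every $X\in\mathcal A$ meets $T$. Put
$$B=n^{1/L},\qquad \nu(X)=|\{i:A_i\subseteq X\}|\in[1,n].$$
A set $X\in\mathcal A$ with $X\subseteq A_j$ is *near* agent $j$ if $\nu(X)\ge\nu(A_j)/B$, and is *far* from $j$ otherwise.

**Lemma B.1.** *There are a probability vector $\mu$ on $T$ and numbers $\Delta_j\ge0$ such that $\sum_j\Delta_j\le\kappa_Ln^2$, and $\nu(X)\le\Delta_j\,\mu(X)$ whenever $X$ is far from $j$.*

*Proof.* Let $\mathcal V_j$ be the family of sets far from $j$, or $\{A_j\}$ if there are none. Maximize $\sum_j\log y_j$ over positive vectors $y$ and probability vectors $\mu$ on $T$, subject to
$$\nu(X)\,y_j\le\mu(X)\qquad(j\in N,\ X\in\mathcal V_j).$$
The uniform $\mu$ shows feasibility. Since every $y_j\le1$, the maximum is attained.

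The constraints are linear, so the Karush–Kuhn–Tucker conditions give multipliers $\beta_{j,X}\ge0$ and $\Lambda$ with
$$\frac1{y_j}=\sum_{X\in\mathcal V_j}\beta_{j,X}\,\nu(X),\qquad \sum_{(j,X):\,o\in X}\beta_{j,X}\le\Lambda\quad(o\in T). \tag{3}$$
The inequality is an equality when $\mu_o>0$. Complementary slackness and the first relation give
$$\sum_{X\in\mathcal V_j}\beta_{j,X}\,\mu(X)=1\qquad(j\in N). \tag{4}$$
Averaging the second relation of (3) with weights $\mu_o$ now yields $\Lambda=n$.

Set $\Delta_j=1/y_j$ if $j$ has a far set, and $\Delta_j=0$ otherwise. It remains to bound the sum. Applying (3), and then (4) to each agent counted by $\nu(X)$, gives
$$\sum_j\Delta_j=\sum_{(j,X):\,X\text{ far from }j}\beta_{j,X}\sum_{i:\,A_i\subseteq X}\ \sum_{Y\in\mathcal V_i}\beta_{i,Y}\,\mu(Y). \tag{5}$$

For $o\in T$, form a graph on the pairs $(j,X)$ with $o\in X\in\mathcal V_j$, weighted by $\beta$. Join $(j,X)$ to $(i,Y)$ if $X$ is far from $j$ and $A_i\subseteq X$. Such an edge has $\nu(A_i)<\nu(A_j)/B$, so there are no loops and no edge arises twice.

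Ordering a clique on $L+1$ vertices by the values $\nu(A_j)$ would give $n>B^L=n$. So there is no such clique. The coefficient of $\mu_o$ in (5) is the sum of $\beta_{j,X}\beta_{i,Y}$ over the edges of this graph. By Motzkin–Straus and (3), it is at most $\kappa_Ln^2$. Since $\mu$ is a probability vector, the lemma follows. ∎

*Proof of Theorem 5.2, part 1.* Each agent $j$ reserves one serving of an option of $T$ inside each inclusion-minimal set near $j$. These sets are pairwise disjoint, so their $\nu$-values sum to at most $\nu(A_j)$. Hence $j$ reserves at most $B$ servings.

Let $F=\kappa_Ln^2/k$. For each $o\in T$, order the fewest copies that cover its reserved servings and $F\mu_o$ more. The menu has size at most $nB+F+\mathrm{opt}(I)$. This gives the claimed ratio once we show that the menu is $h$-valid.

Suppose that a maximal matching leaves at least $k$ agents hungry. Let $X_1,\dots,X_m$ be the inclusion-maximal sets among their acceptability sets. These sets are disjoint and exhausted, and $\sum_a\nu(X_a)\ge k$.

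Fix $X=X_a$, and let $j$ accept some option of $X$. By laminarity, either $A_j\subseteq X$, or $X$ is near $j$, or $X$ is far from $j$. In the first two cases, $j$ has reserved a serving in $X$, since $A_j$ is itself near $j$. At least one agent of the first kind is hungry.

Consequently, more than $F\mu(X)$ agents eat in $X$ and have $X$ far from them. By Lemma B.1, $\mu(X)>0$, and their values $\Delta_j$ sum to more than $F\nu(X)$. No agent eats in two of the sets $X_a$, so
$$\kappa_Ln^2\ge\sum_j\Delta_j>F\sum_a\nu(X_a)\ge Fk=\kappa_Ln^2,$$
a contradiction. ∎

### Lower Bound for Laminar Acceptability Relations

*Proof of Theorem 5.2, part 2.* Let $b=\lfloor(n/L)^{1/(L-1)}\rfloor$ and $w=b^{L-1}=(1-o(1))\,n/L$. Take a complete $b$-ary tree with nodes at heights $0,\dots,L-1$. Its $w$ leaves are options with serving size $1$.

At each node of height $g$, place $b^g$ agents who accept exactly the leaves of its subtree. Place the remaining $n-Lw$ agents at the root. This instance is laminar and has $\mathrm{opt}=n$.

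Consider a menu of size at most $\rho w$, where $\rho\ge2$. For a node $v$ of height $g\ge1$, write the number of servings below $v$ as $\varphi_vb^g$. Mark the
$$z_v=\left\lfloor b\,\max\{0,2\rho-\varphi_v\}/\rho^2\right\rfloor$$
children of $v$ that have the fewest servings below them. Since $\varphi(2\rho-\varphi)\le\rho^2$, these children together have at most $(z_v/b)\varphi_vb^g\le b^g$ servings.

Call a node *dead* if it or an ancestor is marked, and *live* otherwise. The agents at each live node can exhaust the subtrees of its marked children. So the agents at dead nodes form a starvable set $H$.

At each height, the average of $\varphi_v$ is at most $\rho$, so the average of $z_v$ is at least $b/\rho-1$. Also $z_v\le2b/\rho$, so at most a $2L/\rho$ fraction of the nodes at any height are dead. A subtree rooted at height $g-1$ contains $gb^{g-1}$ agents. Therefore
$$|H|\ge\sum_{g=1}^{L-1}gb^{g-1}\cdot\frac w{b^g}\left(\frac b\rho-1-\frac{2L}\rho\cdot\frac{2b}\rho\right)=\binom L2\frac w\rho\left(1-\frac\rho b-\frac{4L}\rho\right).$$

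Fix $\eta\in(0,1)$ and take $\rho=(1-\eta)\binom L2w/k$. The hypotheses give $\rho\to\infty$ and $\rho/b\to0$, so $|H|\ge k$ for large $n$. Every $h$-valid menu thus has size greater than
$$\rho w=(1-\eta-o(1))\,\kappa_Ln^2/k.$$
As $\eta$ was arbitrary, the result follows. ∎

### Lower Bound for General Acceptability Relations

**Proposition B.2.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. For every real $r\ge1/2$ and integer $n\ge(r+2)^C$, there is an instance with $n$ agents and unit serving sizes in which every menu of size at most $rn$ has a starvable set of size at least $(1-\eta)\,n/(r+1)$.*

*Proof.* **The instance.** Let $G\ge16$ be a sufficiently large integer, depending only on $\eta$. Put
$$D=G^3,\qquad R=\lceil16(r+1)^2D^{2G}G^3\rceil .$$
Choose $C$ so that $(r+2)^C\ge G^2\,D!\,R^D$ for all $r\ge1/2$.

Let $w$ be the largest multiple of $D!\,R^D$ with $V:=Gw\le(1-G^{-1/2})n$. Then $V\ge(1-2G^{-1/2})n\ge n/2$. Put $\rho=rn/V$, so that $r\le\rho\le2r$.

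The options are the points of $[R]^D$. For $0\le g<G$, a *cube of generation $g$* is a subset obtained by leaving $gG$ coordinates free and fixing the others. The number of such cubes, $\binom D{gG}R^{D-gG}$, divides $w$.

For each generation, divide $w$ agents equally among its cubes. The $m_Q$ agents of a cube $Q$ have acceptability set $Q$. The remaining $n-V\ge V/\sqrt G$ agents are omnivores. If $P$ contains $Q$ and belongs to the next generation, we call $P$ a *parent* of $Q$, and $Q$ a *child* of $P$.

**Balancing the menu.** Fix a menu of size at most $rn=\rho V$. Split each $c_o$ into nonnegative amounts $f_{Q,o}$, one for each cube $Q\ni o$, so as to minimize $\sum_Qm_Q\ell_Q^2$, where
$$\ell_Q=\frac1{m_Q}\sum_{o\in Q}f_{Q,o}.$$
We call these amounts the *food of $Q$*. Let $\ell(o)=\min_{Q\ni o}\ell_Q$.

If $f_{Q,o}>0$, then $\ell_Q=\ell(o)$, since otherwise a small transfer would lower the objective. It follows that $\ell_Q\le\ell_P$ whenever $Q\subseteq P$.

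For $\ell\ge0$, define the nonincreasing functions
$$\psi(\ell)=\frac{\max\{0,\,2\rho+1-\ell\}}{(\rho+1)^2},\qquad\theta(\ell)=-\frac1D\ln\bigl(1-\psi(\ell)\bigr).$$
The AM–GM inequality gives $(1+\ell)\psi(\ell)\le1$, and hence
$$\ell\,D\,\theta(\ell)\le\ell\left(e^{D\theta(\ell)}-1\right)\le1. \tag{6}$$
Since $\sum_Qm_Q\ell_Q\le\rho V$ and $\rho\ge1/2$, we also have
$$\sum_Qm_Q\psi(\ell_Q)\ge\frac V{\rho+1},\qquad D\theta(0)=2\ln\left(1+\frac1\rho\right)\le\frac6{\rho+1}. \tag{7}$$

**Choosing the hungry agents.** Draw independent uniform variables $z(d,a)\in(0,1]$ for $d\in[D]$ and $a\in[R]$. Write $Q_d$ for the value of a fixed coordinate $d$ of $Q$. Define
$$J(Q)=\{d\text{ fixed in }Q:\ z(d,Q_d)\le\theta(\ell_Q)\},$$
$$S=\{o:\ z(d,o_d)\le\theta(\ell(o))\text{ for some }d\}.$$
Call $Q$ *hit* if $J(Q)\neq\emptyset$, and let $H$ be the set of agents of hit cubes. Every $o\in Q$ has $\theta(\ell(o))\ge\theta(\ell_Q)$, so $A(H)\subseteq S$.

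Each cube has at least $(1-1/G)D$ fixed coordinates. It is therefore hit with probability at least
$$1-e^{-(1-1/G)D\theta(\ell_Q)}\ge(1-1/G)\,\psi(\ell_Q),$$
by concavity. Together with (7), this gives
$$\mathbb E|H|\ge\left(1-\frac1G\right)\frac V{\rho+1}. \tag{8}$$

Let $K$ count the pairs $(d,a)$ with $z(d,a)\le\theta(0)$. At most $V/R$ agents fix a given coordinate to a given value, so $|H|\le VK/R$. By (7), $K$ is binomial with mean at most $x:=6R/(\rho+1)$. As $x\ge6$, we get $\mathbb EK^2\le x^2+x\le(7x/6)^2$. Thus
$$\left(\mathbb E|H|^2\right)^{1/2}\le\frac{7V}{\rho+1}. \tag{9}$$

**Exhausting $S$.** Suppose that $1\le|J(Q)|\le G$ and that $Q$ is not in the last generation. Send the food of $Q$, in equal shares, to the parents in which all coordinates of $J(Q)$ are free.

No such parent $P$ is hit. Indeed, each fixed coordinate $d$ of $P$ satisfies $z(d,P_d)=z(d,Q_d)>\theta(\ell_Q)\ge\theta(\ell_P)$. The agents of $P$ accept all the food sent to them, and they eat up to $m_P$ units of it.

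All other food in $S$ is left for the omnivores. It is of four kinds, and we show that each kind has expected amount at most $V/G$.

1. *Food of a cube that is not hit.* Suppose $f_{Q,o}>0$ and $o\in S$, but $Q$ is not hit. Since $\ell(o)=\ell_Q$, some free coordinate $d$ of $Q$ has $z(d,o_d)\le\theta(\ell_Q)$. This has probability at most $G^2\theta(\ell_Q)$. By (6), the expected amount is at most $G^2V/D=V/G$.

2. *Food of a hit cube of the last generation.* A cube is hit with probability at most $D\theta(\ell_Q)$. By (6), the expected amount is at most $w=V/G$.

3. *Food of a cube with $|J(Q)|>G$.* By Markov's inequality, this event has probability at most $D\theta(\ell_Q)/G$. Again (6) gives the bound $V/G$.

4. *Food sent to a parent $P$ in excess of $m_P$.* It suffices to show that the expected excess at $P$ is at most $m_P/G$, which we do next.

**The load on a parent.** Fix $P$, and let $D'$ be the number of fixed coordinates of each of its children. For a child $Q$, let $j$ be the number of coordinates of $J(Q)$ that are free in $P$. Put
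$$\xi_Q=\ell_Q\binom{D'}G\Big/\binom{D'-j}{G-j}\quad\text{if }j\ge1,\qquad\xi_Q=0\quad\text{if }j=0.$$
The amount sent from $Q$ to $P$ is at most $m_Q\xi_Q/\binom{D'}G$.

Each child has $\binom{D'}G$ parents, and both generations have $w$ agents. Double counting gives $\sum_Qm_Q/\binom{D'}G=m_P$, where the sum is over the children of $P$. So the load on $P$ is at most $m_P\bar\xi$, where $\bar\xi$ is the average of $\xi_Q$ over these children.

Use the identity $\binom{D'}G\binom Gj=\binom{D'}j\binom{D'-j}{G-j}$ and (6) to obtain
$$\mathbb E\,\xi_Q\le\ell_Q\sum_{j=1}^G\binom{D'}j\theta(\ell_Q)^j\le\ell_Q\left(e^{D\theta(\ell_Q)}-1\right)\le1 .$$
Moreover $\xi_Q=0$ if $\ell_Q\ge2\rho+1$, so always $0\le\xi_Q\le4(r+1)D^G$.

The variables $\xi_Q$ and $\xi_{Q'}$ are independent unless $Q$ and $Q'$ fix some free coordinate of $P$ to the same value. For a given $Q$, at most a $G/R$ fraction of the children $Q'$ do so. Hence
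$$\operatorname{Var}\bar\xi\le16(r+1)^2D^{2G}\cdot\frac GR\le\frac1{G^2}.$$
Since $\mathbb E\bar\xi\le1$, the expected excess at $P$ is at most $m_P\,\mathbb E|\bar\xi-\mathbb E\bar\xi|\le m_P/G$.

**Conclusion.** The expected amount left for the omnivores is at most $4V/G$. There are at least $V/\sqrt G$ omnivores, so they can eat all of it except with probability at most $4/\sqrt G$. Whenever they can, agents outside $H$ exhaust $S\supseteq A(H)$, and $H$ is starvable.

By Cauchy–Schwarz and (9), the exceptional outcomes contribute at most $14G^{-1/4}V/(\rho+1)$ to $\mathbb E|H|$. By (8), some outcome therefore has $H$ starvable and
$$|H|\ge\left(1-15G^{-1/4}\right)\frac{V^2}{rn+V}\ge\left(1-15G^{-1/4}\right)\left(1-2G^{-1/2}\right)^2\frac n{r+1}.$$
For large $G$, this is at least $(1-\eta)\,n/(r+1)$. ∎

*Proof of Theorem 5.3.* The upper bound is part of Theorem 5.1.

For the lower bound, fix $0<\eta\le1/5$ and put $r=(1-\eta)n/k-1$. For large $n$, we have $r\ge1/2$ and $(r+2)^C=n^{o(1)}\le n$. By Proposition B.2 and Lemma 3.1, some instance with $\mathrm{opt}=n$ has no $h$-valid menu of size at most $rn$. Since $n/k\ge3/2$ for large $n$,
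$$W(n,h)\ge r\ge(1-3\eta)\left(\frac nk-1\right).$$
As $\eta$ was arbitrary, the lower bound follows.

Finally, let $h=\lfloor n/(r+1)\rfloor$ for a fixed integer $r\ge1$. Then $n/k<r+1$ and $n/k\to r+1$, so both bounds tend to $r$. ∎
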